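# Anytime Reliability up to Capacity with Large Cut Liftings of LDPC Convolutional Protographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the anytime LDPC convolutional codes of Tarable, Nordio, Dabbene and Tempo can be improved in the regime of their analysis: bit error probability as the lifting order tends to infinity. We keep their protographs and delay by one time step the entries above the diagonal of each permutation matrix. Suppose that the number of edges between every check type and every information type grows linearly with the delay. Then, on every nontrivial binary-input memoryless symmetric channel, the ensemble is anytime reliable under belief propagation if and only if its rate is below capacity. Its anytime exponent is exactly $\gamma\ln(1/\zeta)$, where $\gamma$ is the smallest growth rate of the information-node degrees and $\zeta$ is the Bhattacharyya parameter. Belief propagation also attains the optimal bit error probability at every finite delay. For constant protographs, we find the extra delay incurred near capacity up to an additive constant.

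## I. Introduction

When an unstable plant is controlled through a noisy channel, the dynamics amplify every decoding error until it is corrected. The error probability of each transmitted bit must therefore keep decreasing as the bit ages. Sahai and Mitter [2] formalized this as *anytime reliability*: the error probability at delay $d$ should decay like $e^{-\beta d}$, with an *anytime exponent* $\beta$ large enough for the plant.

The tree codes of Schulman [3] have this property, as do the random Toeplitz codes of Sukhavasi and Hassibi [4]. Sequential decoding of the latter was studied in [5], and explicit good tree codes were recently given in [6], [7].

A separate line of work uses LDPC convolutional codes with belief propagation (BP), mainly for long packets. It began on the erasure channel with Dössel et al. [8] and includes [9] and the spatially coupled codes of [10]. Tarable, Nordio, Dabbene and Tempo [1] enlarged the class of protographs of [8] and considered the AWGN channel. Through a Gaussian approximation they obtained the exponent $\gamma\rho/2$ for large signal-to-noise ratio (SNR) $\rho$, where $\gamma$ is the growth rate of the information-node degrees. Their analysis does not locate the SNR at which this formula starts to hold.

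We show that, after a small change in the lifting, the formula is exact at every SNR above the Shannon limit. As in [1], the lifting order tends to infinity first. We make no claim about a fixed finite lifting over an infinite horizon. In this regime, and on binary-input memoryless symmetric (BMS) channels, we obtain the following results.

- If every check type and every information type are joined by a linearly growing number of edges, the modified ensemble is anytime reliable exactly when its rate is below capacity. Its exponent is the largest that its degrees allow (Theorem 1).
- For every protograph of [1], BP on the modified ensemble has the bit error probability of maximum a posteriori (MAP) decoding, at every time and delay (Theorem 2).
- For constant protographs, a gap $\delta$ to capacity costs a delay proportional to $\ln(1/\delta)$, and we find the coefficient (Theorem 3).
- With the ordinary lifting, the constant rate-$1/2$ protographs need an SNR of at least $(2-o(1))\ln\gamma$ under BP (Theorem 4).

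The modification is the diagonal cut of Jiménez Feltström and Zigangirov [11], applied to each permutation matrix separately. Its effect is a form of threshold saturation, which was proved for BMS channels by Kudekar, Richardson and Urbanke [12] and by Kumar, Young, Macris and Pfister [13]. Our conservation law combines the spatial integration used for scalar recursions in [14] with the entropy duality rule used in [13]. Time-invariant codes with random edge delays were proposed in [15]. In [12], [13], capacity is approached along a sequence of degree profiles and coupling widths. Here one protograph, for instance the one simulated in [1], has zero gap on all BMS channels, with no termination and with an error bound that is uniform in time.

Section II describes the model, and Section III introduces the cut lifting. Section IV contains its analysis. Section V applies the results to the AWGN and fading channels and compares the two liftings.

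## II. System model

At each time step $1,2,\dots$ a causal encoder takes a packet of $k$ independent uniform bits and transmits $n$ coded bits. The rate is $R=k/n$. The channel is a BMS channel of capacity $C$ bits, with $0<C<1$.

For $1\le d\le t$, let $P(t,d)$ be the average error probability of the information bits of packet $t-d+1$, decoded at time $t$. Put $P(d)=\sup_{t\ge d}P(t,d)$. The scheme is *anytime reliable* if its anytime exponent
$$\beta=\liminf_{d\to\infty}-\frac1d\ln P(d)$$
is positive. The requirement for mean-square control that [1] takes from [4] is $\beta>2\ln\lambda$, where $\lambda$ is the spectral radius of the entrywise absolute value of the state matrix.

We use the calculus of symmetric densities [16, Ch. 4]. A density $\mathsf a$ is the law of the log-likelihood ratio $L$ of a BMS channel, given input $0$. Equivalently, it is specified by the law of $D=|\tanh(L/2)|$. With $h_2$ the binary entropy function, define the linear functionals
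$$E(\mathsf a)=\mathbb E\,\frac{1-D}2,\qquad H(\mathsf a)=\mathbb E\,h_2\!\Big(\frac{1-D}2\Big),\qquad B(\mathsf a)=\mathbb E\sqrt{1-D^2},\qquad G(\mathsf a)=\mathbb E\,D^2 .$$
Pointwise inequalities and Jensen's inequality give
$$2E\le 1-G\le 4E,\qquad \frac{G}{2\ln2}\le 1-H\le G,\qquad H\le B\le\sqrt{1-G}.\tag{1}$$
The channel has density $\mathsf c$, so $H(\mathsf c)=1-C$. We write $\zeta=B(\mathsf c)$ and $g=G(\mathsf c)$. Both lie in $(0,1)$.

The variable-node and check-node convolutions are denoted by $\circledast$ and $\boxplus$. Their neutral elements are the useless density $\Delta_0$ and the perfect density $\Delta_\infty$, respectively. They satisfy
$$B(\mathsf a\circledast\mathsf b)=B(\mathsf a)B(\mathsf b),\qquad G(\mathsf a\boxplus\mathsf b)=G(\mathsf a)G(\mathsf b),\tag{2}$$
$$H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b).\tag{3}$$

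The words *better* and *worse* refer to the degradation order. We use these standard facts:

- Mixtures and both convolutions preserve the order. Moreover, $\mathsf a\circledast\mathsf b$ is no worse than $\mathsf a$, and $\mathsf a\boxplus\mathsf b$ is no better than $\mathsf a$.
- Monotone sequences converge weakly. The convolutions and the four functionals are weakly continuous.
- The four functionals are monotone. By strict Jensen's inequality, $H$, $B$ and $G$ are strictly monotone.

We also need
$$B(\mathsf a\boxplus\mathsf b)\le B(\mathsf a)+B(\mathsf b),\qquad 1-G(\mathsf a\circledast\mathsf b)\ge(1-G(\mathsf a))(1-G(\mathsf b)).\tag{4}$$
The first inequality follows from $1-D_a^2D_b^2\le(1-D_a^2)+(1-D_b^2)$. For the second, the combined magnitude equals $|D_a\pm D_b|/(1\pm D_aD_b)$ with probability $(1\pm D_aD_b)/2$. When $D_aD_b<1$, the conditional mean of $1-D^2$ is therefore $(1-D_a^2)(1-D_b^2)/(1-D_a^2D_b^2)$, and the case $D_aD_b=1$ is trivial. In particular $G$ is subadditive under $\circledast$, as is known [17].

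Finally, for $m$ even,
$$E(\mathsf a\circledast\mathsf b)\ge2E(\mathsf a)E(\mathsf b),\qquad E(\mathsf c^{\circledast m})\ge\frac{\zeta^m}{2\pi}\sqrt{\frac{\zeta}{5m}} .\tag{5}$$
Bounds of this type are standard [16], and we recall the argument. Symmetry gives $2E(\mathsf a)=\int e^{-|l|/2}e^{-l/2}\,\mathsf a(dl)$, so the triangle inequality proves the first bound. The probability measure $e^{-l/2}\mathsf c(dl)/\zeta$ is even and has variance at most $5/\zeta$. If $\varphi$ is its characteristic function, which is real, then
$$E(\mathsf c^{\circledast m})=\zeta^m\int\frac{\varphi(\omega)^m}{\pi(1+4\omega^2)}\,d\omega .$$
The integrand is nonnegative, and $\varphi(\omega)^m\ge1/2$ for $|\omega|\le\sqrt{\zeta/(5m)}$. This proves the second bound.

## III. Encoding and decoding with cut liftings

### A. The ensemble

A protograph of [1] is block lower-triangular and Toeplitz, with blocks
$$\mathbf P_0=[\mathbf P_{0,p}\mid\mathbf I],\qquad \mathbf P_\tau=[\mathbf P_{\tau,p}\mid\mathbf 0],\quad\tau\ge1 .$$
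Each $\mathbf P_{\tau,p}$ is an $m_0\times k_0$ matrix of nonnegative integers. We put $n_0=k_0+m_0$, so $R=k_0/n_0$.

Every check node (CN) has its own parity bit of degree one, which we regard as part of the CN. The term variable node (VN) is reserved for information bits. The entry $(i,j)$ of $\mathbf P_{\tau,p}$ is the number of edges $e$ of lag $\tau_e=\tau$ between CN type $i$ and VN type $j$. Let $\mathcal E^i$ and $\mathcal E_j$ be the sets of edges at these two types.

To lift to order $r$, draw an independent uniform permutation $\pi_e$ of $\{1,\dots,r\}$ for each edge. In the *ordinary lifting* of [1], edge $e$ joins the VN of index $a$ at time $s$ to the CN of index $\pi_e(a)$ at time $s+\tau_e$. In the *cut lifting*, it joins that VN to the CN of index $\pi_e(a)$ at time
$$s+\tau_e+\mathbf 1\{\pi_e(a)<a\}.\tag{6}$$
Thus the part of each permutation matrix above the diagonal moves to the next lag. The code remains causal, systematic and block Toeplitz, with $k=rk_0$ and $n=rn_0$.

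At time $t$, the decoder runs $\ell$ parallel BP iterations on the graph of the first $t$ packets. From now on, $P(t,d)$ is the ensemble-average bit error probability in the limit $r\to\infty$ followed by $\ell\to\infty$.

### B. Density evolution

Give the node of index $a$ at time $s$ the *position* $s-1+a/r$. By (6), the CN position minus the VN position along edge $e$ equals $\tau_e$ plus the fractional part of $(\pi_e(a)-a)/r$.

Fix $t$ and $\ell$, and explore the depth-$2\ell$ neighborhood of a VN of uniformly random index. Only the finitely many edges with $\tau_e<t$ matter, so the exploration evaluates the permutations and their inverses a bounded number of times. With probability $1-O(1/r)$ no index occurs twice, and the indices can be coupled to independent uniform ones. This holds even though the permutations are reused at every time step.

The neighborhood thus converges in law to a tree. Along each edge $e$ of this tree the positions differ by $\tau_e+U$, with independent $U$ uniform on $[0,1]$. VNs at positions $z\le0$ and CNs at positions $w>t$ are absent.

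Let $\mathsf x_e(z)$ be the density of the message sent on $e$ by a VN at $z$, and let $\mathsf y_e(w)$ be the density sent by a CN at $w$. The densities received at the other end are the averages
$$\bar{\mathsf x}_e(w)=\int_{w-\tau_e-1}^{w-\tau_e}\mathsf x_e(z)\,dz,\qquad \bar{\mathsf y}_e(z)=\int_{z+\tau_e}^{z+\tau_e+1}\mathsf y_e(w)\,dw .\tag{7}$$
For $e\in\mathcal E^i\cap\mathcal E_j$, the exact updates are as follows.

- **VN update:** $\mathsf x_e(z)=\Delta_\infty$ for $z\le0$, and otherwise
$$\mathsf x_e(z)=\mathsf c\circledast\Big(\mathop{\circledast}_{f\in\mathcal E_j\setminus\{e\}}\bar{\mathsf y}_f(z)\Big).\tag{8}$$
- **CN update:** $\mathsf y_e(w)=\Delta_0$ for $w>t$, and otherwise
$$\mathsf y_e(w)=\mathsf c\boxplus\Big(\mathop{\boxplus}_{f\in\mathcal E^i\setminus\{e\}}\bar{\mathsf x}_f(w)\Big).\tag{9}$$
- **Node totals:** for $z,w\in[0,t]$,
$$\mathsf v_j(z)=\mathsf c\circledast\Big(\mathop{\circledast}_{f\in\mathcal E_j}\bar{\mathsf y}_f(z)\Big),\qquad \mathsf s_i(w)=\mathsf c\boxplus\Big(\mathop{\boxplus}_{f\in\mathcal E^i}\bar{\mathsf x}_f(w)\Big).\tag{10}$$

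Factors with $\tau_f\ge t$ are neutral, so all these products are finite. Every $\mathsf x_e$ is no worse than $\mathsf c$, and every $\mathsf y_e$ is no better than $\mathsf c$.

Started from $\mathsf y_e\equiv\Delta_0$, the iterates improve monotonically and converge to the *BP fixed point*. For this fixed point,
$$P(t,d)=\frac1{k_0}\sum_j\int_{t-d}^{t-d+1}E(\mathsf v_j(z))\,dz .\tag{11}$$
Its densities can only become worse as the position increases, because the initial condition has this property and (7)–(9) preserve it. We call this *spatial monotonicity*.

At a fixed point $\mathsf v_j=\mathsf x_e\circledast\bar{\mathsf y}_e$. Hence (4) gives, for $0<z\le t$ and $e\in\mathcal E_j$,
$$1-G(\mathsf v_j(z))\le1-G(\mathsf x_e(z))\le\frac{1-G(\mathsf v_j(z))}{1-g}.\tag{12}$$

## IV. Anytime reliability of cut liftings on symmetric channels

We first derive an identity that links the oldest VNs to the newest CNs. We then use it to obtain the threshold and the exponent, the optimality of BP, and the delay near capacity.

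### A. A conservation law

Consider any protograph and any fixed point of (7)–(9). The averages (7) are Lipschitz in total variation. By (8) and (9), $\mathsf x_e$ and $\mathsf y_e$ are then continuous in total variation, except at $0$ and $t$ respectively. So the averages are piecewise continuously differentiable, with
$$\bar{\mathsf x}_e'(w)=\mathsf x_e(w-\tau_e)-\mathsf x_e(w-\tau_e-1),\qquad \bar{\mathsf y}_e'(z)=\mathsf y_e(z+\tau_e+1)-\mathsf y_e(z+\tau_e).$$

Define
$$\begin{aligned}F_e(z,w)&=H(\mathsf x_e(z))-H(\mathsf x_e(z)\circledast\mathsf y_e(w))\\&=H(\mathsf x_e(z)\boxplus\mathsf y_e(w))-H(\mathsf y_e(w)).\end{aligned}$$
The two expressions agree by (3), and $F_e(z,w)=0$ if $z\le0$ or $w>t$.

The entropies of the totals (10) are bounded multilinear functions of the incoming densities. The product rule therefore gives, at all but finitely many points of $(0,t)$,
$$\frac{d}{dz}H(\mathsf v_j(z))=\sum_{e\in\mathcal E_j}\big[F_e(z,z+\tau_e)-F_e(z,z+\tau_e+1)\big],$$
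$$\frac{d}{dw}H(\mathsf s_i(w))=\sum_{e\in\mathcal E^i}\big[F_e(w-\tau_e,w)-F_e(w-\tau_e-1,w)\big].$$
For $\sigma\ge0$, the function $F_e(z,z+\sigma)$ vanishes outside $0<z\le t-\sigma$. Hence
$$\int_0^tF_e(z,z+\sigma)\,dz=\int_0^tF_e(w-\sigma,w)\,dw .$$
Integrating the two derivatives and summing over the types, we obtain
$$\sum_j\big[H(\mathsf v_j(t))-H(\mathsf v_j(0))\big]=\sum_i\big[H(\mathsf s_i(t))-H(\mathsf s_i(0))\big].$$
Now $\mathsf v_j(t)=\mathsf s_i(0)=\mathsf c$. Thus every fixed point satisfies
$$\sum_{i=1}^{m_0}\big[1-H(\mathsf s_i(t))\big]-\sum_{j=1}^{k_0}H(\mathsf v_j(0))=n_0(C-R).\tag{13}$$

The right side does not depend on $t$. When $C>R$, some newest CN must therefore remain informative, however many neighbors it has.

### B. The threshold and the anytime exponent

We now take the BP fixed point and assume that
$$\frac1d\sum_{\tau<d}\mathbf P_{\tau,p}\to\boldsymbol\Gamma\quad(d\to\infty),\qquad 0<\Gamma_{ij}<\infty\ \text{ for all }i,j.\tag{14}$$
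As in [1], let $\gamma=\min_j\sum_i\Gamma_{ij}$ be the smallest growth rate of a VN degree.

*Decay behind an informative check.* Suppose that $G(\mathsf s_i(w^*))\ge\theta>0$ for some type $i$ and some $w^*\in[0,t]$. By (2) and spatial monotonicity, $G(\mathsf y_e(w))\ge\theta$ for all $e\in\mathcal E^i$ and $w\le w^*$. By (1), these messages have $B\le\sqrt{1-\theta}$.

By (14), there are constants $a>0$ and $a'$ such that a VN at $z\in(0,w^*]$ has at least $a(w^*-z)-a'$ edges $f\in\mathcal E^i$ with $z+\tau_f+1\le w^*$. So (2) and (8) give, for every edge $e$,
$$B(\mathsf x_e(z))\le K_1\exp\{-\alpha(w^*-z)\},\qquad z\le w^* .$$
The constants $\alpha>0$ and $K_1$ depend only on $\theta$ and the protograph, as does $K_2$ below.

Assumption (14) also implies $\sum_f\exp(-\alpha\tau_f)<\infty$. Hence (4) and (9) give, now for CNs of every type,
$$B(\mathsf y_e(w))\le\zeta+K_2\exp\{-\alpha(w^*-w)\},\qquad w\le w^* .$$
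Using (2) once more, for $0\le z\le w^*$,
$$B(\mathsf v_j(z))\le\prod_{\substack{e\in\mathcal E_j\\ \tau_e+1\le w^*-z}}\min\Big\{1,\ \zeta+K_2\exp\{-\alpha(w^*-z-\tau_e-1)\}\Big\}.\tag{15}$$

*Rates below capacity.* Let $C>R$. By (13) and (1), some type $i$ has $G(\mathsf s_i(t))\ge C-R$. So (15) holds with $w^*=t$ and with constants independent of $t$.

Fix $0<\varepsilon<1-\zeta$. If $z\le t-d+1$, at least $\gamma d-o(d)$ factors in (15) are at most $\zeta+\varepsilon$, uniformly in $t$ and $z$. Since $E\le B$ and $\varepsilon$ is arbitrary, (11) gives $P(d)\le\zeta^{\gamma d-o(d)}$.

*A matching bound.* Take a VN type of growth rate $\gamma$. Within delay $d$, a bit of this type affects at most $\gamma d+o(d)$ coded bits. If all other information bits are revealed, a repetition code of at most that length remains. By (5),
$$P(d)\ge\zeta^{\gamma d+o(d)}.\tag{16}$$
This argument applies to both liftings, to any permutations and to any decoder.

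*Rates at or above capacity.* Suppose that $P(d)$ decays exponentially. For $\tau_e<t$, the density $\bar{\mathsf x}_e(t)$ is an average over the packet of delay $\tau_e+1$. By (1), (11) and (12),
$$\sum_e\big[1-G(\bar{\mathsf x}_e(t))\big]\le\frac{4k_0}{1-g}\sum_eP(\tau_e+1)<\infty,$$
and this bound does not depend on $t$. Each $G(\bar{\mathsf x}_e(t))$ is at least $g$. By (2), $G(\mathsf s_i(t))$ is therefore bounded away from zero, and by (1) so is $1-H(\mathsf s_i(t))$.

Spatial monotonicity gives $E(\mathsf v_j(0))\le k_0P(t)$, so $H(\mathsf v_j(0))\to0$ as $t\to\infty$. The left side of (13) is thus positive for large $t$, which forces $C>R$. We have proved the following.

**Theorem 1.** *Let the protograph satisfy (14), and consider any BMS channel with $0<C<1$. In the large-lifting limit, the cut ensemble is anytime reliable under BP if and only if $R<C$. In that case*
$$\lim_{d\to\infty}-\frac1d\ln P(d)=\gamma\ln\frac1\zeta .$$

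The threshold is optimal among all codes of rate $R$, by the converse to the coding theorem for bit errors. The exponent is optimal for the given degrees, by (16).

### C. Optimality of belief propagation

In this subsection the protograph is arbitrary. Reveal to the decoder the information bits at depth $2\ell$ of the tree of Section III-B. Given these bits, the root is independent of the observations outside the tree. The resulting optimal decision is described by (7)–(10), started from $\mathsf x_e\equiv\Delta_\infty$.

These iterates worsen monotonically and converge to a *genie fixed point*, which is everywhere no worse than the BP fixed point. Every limit point of the MAP bit error probability, as $r\to\infty$, lies between the values of (11) at the two fixed points. We show that these values coincide.

Call a message *ambiguous* if its densities at the two fixed points differ. Both fixed points satisfy (13), and each term on its left side, taken with its sign, is at least as large at the genie fixed point. All terms must therefore agree. By strict monotonicity, $\mathsf s_i(t)$ and $\mathsf v_j(0)$ agree.

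Now apply (2) to (10). The factors are ordered and positive, since $G(\bar{\mathsf x}_e)\ge g$ and $B(\bar{\mathsf y}_e)\ge\zeta$. So they agree one by one, and
$$\text{no message }\bar{\mathsf x}_e(t)\text{ or }\bar{\mathsf y}_e(0)\text{ is ambiguous.}\tag{17}$$

Ambiguity obeys two rules.

1. At a node in $(0,t)$, the outgoing message on an edge is ambiguous if and only if the incoming message on some other edge is. This follows from (2) in the same way as (17).
2. An incoming message at a position in $[0,t]$ is ambiguous if and only if its closed averaging window in (7) contains a point of $(0,t)$ where the corresponding outgoing message is ambiguous. This follows from continuity on $(0,t)$, strict monotonicity of $H$, and the common boundary values in (8) and (9).

Suppose that some outgoing message in $(0,t)$ is ambiguous. Trace it back for $N>t$ steps using the two rules. We obtain positions $p_0,\dots,p_N\in(0,t)$, alternately of VNs and CNs, joined by edges $e_1,\dots,e_N$ with $e_m\ne e_{m+1}$. The message leaving $p_0$ on $e_1$ is ambiguous. Each increment $p_m-p_{m-1}$ lies in the unit interval $[\tau_{e_m},\tau_{e_m}+1]$ if $p_m$ is a CN position, and in its negative otherwise.

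Keep $p_0$ fixed and move all increments continuously, either all to the upper ends of their intervals or all to the lower ends. The two final values of $p_N$ differ by $N>t$, so one of the two motions takes the chain out of $(0,t)$.

Stop that motion when a position first reaches $0$ or $t$, and let $m\ge1$ be the smallest index for which this happens. The earlier positions are still in $(0,t)$, so by the two rules the message arriving at $p_m$ is ambiguous. A CN never lies to the left of an adjacent VN. Hence the node at $p_m$ is a CN if $p_m=t$ and a VN if $p_m=0$. Both cases contradict (17). The fixed points therefore agree on $(0,t)$, which proves the next result.

**Theorem 2.** *For every protograph of Section III-A, every BMS channel with $0<C<1$, and all $1\le d\le t$, the average MAP bit error probability of the cut ensemble converges as $r\to\infty$ to the BP value $P(t,d)$.*

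### D. The delay near capacity

The exponent of Theorem 1 does not vanish as $C$ decreases to $R$. The cost of a small gap is a later start of the exponential decay.

We compute this cost for *constant protographs*, in which every entry of every $\mathbf P_{\tau,p}$ equals the same integer $b\ge1$. At each lag, a VN has $\gamma=bm_0$ edges and a CN has $\bar\gamma=bk_0$ edges. By symmetry we drop the types and index the messages by their lag.

Fix $C_1<1$ and let $R<C\le C_1$. By (1), $g$ and $\zeta$ are then bounded away from $0$ and $1$. Constants in this subsection depend only on the protograph and on $C_1$. Put
$$d_0=\frac{\ln(1/(C-R))}{\bar\gamma\ln(1/g)} ,$$
and define
$$\Phi(w)=G(\mathsf s(w)),\qquad \mu(z)=1-G(\mathsf v(z)),\qquad T(z)=\frac\gamma g\int_z^t\Phi(w)\,dw .$$

For $0\le w\le t$, (2) gives $G(\mathsf y_\tau(w))\le\Phi(w)/g$. The windows in (7) tile a half-line as $\tau$ varies. Subadditivity of $G$ therefore yields
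$$g\le G(\mathsf x_\tau(z))\le G(\mathsf v(z))\le g+T(z),\qquad 0<z\le t.\tag{18}$$
Next, $\Phi(w)=g\prod_\tau G(\bar{\mathsf x}_\tau(w))^{\bar\gamma}$. Using (12) and $1-u\le-\ln u\le(1-u)/g$ for $u\in[g,1]$, we get
$$\bar\gamma\int_0^w\mu\ \le\ \ln\frac g{\Phi(w)}\ \le\ \frac{\bar\gamma}{g(1-g)}\int_0^w\mu .\tag{19}$$

*Locating the decoding front.* Let $z^*$ be the smallest $z\in[0,t]$ with $T(z)\le(1-g)/2$. Put $M=\bar\gamma\int_0^{z^*}\mu$ and $\nu=\bar\gamma(1-g)/2$.

By (18), $\mu\ge(1-g)/2$ to the right of $z^*$. So (19) gives $\Phi(w)\le g\,e^{-M-\nu(w-z^*)}$ there. Integrating,
$$T(z)\le\frac\gamma\nu\,e^{-M-\nu(z-z^*)},\qquad z^*\le z\le t.\tag{20}$$
If $z^*>0$, then $T(z^*)=(1-g)/2$, and (20) shows that $M=O(1)$. If $z^*=0$, then $M=0$. In both cases (19) bounds $\Phi(z^*)$ below by a positive constant.

Now split the product for $\Phi(t)$ according to the location of the windows $[t-\tau-1,t-\tau]$.

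- There are $\lfloor t-z^*\rfloor$ windows inside $[z^*,t]$. For these, (18) gives $g\le G(\bar{\mathsf x}_\tau(t))\le g+T(t-\tau-1)$. The excesses over $g$ have a bounded sum by (20).
- At most one window has $z^*$ in its interior. Its value of $G$ lies in $[g,1]$.
- The windows to the left of $z^*$ together contribute a factor between $e^{-M/(g(1-g))}$ and $1$, as in (19).

It follows that
$$\ln\frac1{\Phi(t)}=\bar\gamma(t-z^*)\ln\frac1g+O(1).$$

By (13) and (1), $\Phi(t)\ge C-R$ for every $t$. For a fixed channel, (15) with $w^*=t$ shows that $H(\mathsf v(0))\to0$. So (13) and (1) also give $\Phi(t)=O(C-R)$ once $t$ is large. Hence
$$t-z^*\le d_0+O(1)\ \text{ for all }t,\qquad t-z^*\ge d_0-O(1)\ \text{ for all large }t.\tag{21}$$

*Upper bound.* Apply (15) with $w^*=z^*$. The corrections to $\zeta$ form a geometric series, so $B(\mathsf v(z))=O(\zeta^{\gamma(z^*-z)})$ for $z\le z^*$. The same bound is trivial for $z>z^*$. With (11) and (21), this gives $P(d)=O(\zeta^{\gamma(d-d_0)})$.

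*Lower bound.* Take $t$ large and $z>t-d$. The messages $\bar{\mathsf y}_\tau(z)$ with $z+\tau\ge z^*$, counted with multiplicity, have values of $G$ that sum to at most $T(z^*)\le1/2$. By (4) and (1), their convolution has $E\ge1/8$.

By (21), the number of remaining edges is at most $\gamma\max(d-d_0,0)+O(1)$. Each carries a message no better than $\mathsf c$. The first bound in (5) thus gives $E(\mathsf v(z))\ge E(\mathsf c^{\circledast m})/4$ for a positive even $m\le\gamma\max(d-d_0,0)+O(1)$. The second bound in (5) completes the proof of the following.

**Theorem 3.** *Fix a constant protograph and $C_1<1$. There is a constant $K$ such that, on every BMS channel with $R<C\le C_1$ and for every $d\ge1$, the cut ensemble satisfies, in the large-lifting limit,*
$$\frac{\zeta^{\gamma d'}}{K\sqrt{1+d'}}\le P(d)\le K\zeta^{\gamma d'},\qquad d'=\max(d-d_0,0).$$

By Theorem 2, the lower bound applies to every decoder of this ensemble. The ratio $\ln(1/(C-R))/\ln(1/g)$ is familiar from lower bounds on the check degree of block codes [18]. Here it counts the neighbors of a new check that lie ahead of the decoding front.

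## V. Results for wireless channels

### A. The AWGN case

In the normalization of [1], the binary-input AWGN channel has $\zeta=e^{-\rho/2}$ and $E(\mathsf c)=Q(\sqrt\rho)$. Let $\rho_{\rm Sh}(R)$ be the SNR at which its capacity equals $R$. By Theorem 1, a cut ensemble satisfying (14) meets the requirement $\beta>2\ln\lambda$, for $\lambda>1$, if and only if
$$\rho>\max\Big\{\rho_{\rm Sh}(R),\ \frac{4\ln\lambda}\gamma\Big\}.\tag{22}$$

The example of [1] has $\lambda=1.997$ and $R=1/2$, for which $\rho_{\rm Sh}\approx0.19$ dB. For the constant protographs with $k_0=m_0=1$, we have $\gamma=b$, and (22) gives the following thresholds.

| $b$ | SNR threshold of the cut ensemble |
|---|---|
| 1 | 4.42 dB |
| 2 | 1.41 dB |
| 3 or more | 0.19 dB |

The first row agrees with the value in [1]. The last row is the limit for any binary code of rate $1/2$.

The second term of (22) is the condition proposed in [1], where it suggests that a larger $\gamma$ always helps when $r\to\infty$. We now show that this fails for the ordinary lifting. Its density evolution is (7)–(10) on the positions $1,\dots,t$, with the averages replaced by $\mathsf x_e(w-\tau_e)$ and $\mathsf y_e(z+\tau_e)$.

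Let $k_0=m_0=1$ and $b\ge2$, and suppose that $Q(\sqrt\rho)\ge(2\ln b)/b$. Then $1-g\ge(4\ln b)/b$ by (1). The number $g_1=(1+g)/2$ therefore satisfies $g_1^{-b}\ge b^2$.

Initially all VN messages have $G\le g_1$. Suppose that this holds at some iteration. A CN at time $w$ has $bw$ VN neighbors, so by (2) its messages have $G\le g_1^{bw}$. By subadditivity, the next VN messages and decisions have
$$G\le g+b\sum_{w\ge1}g_1^{bw}\le g+\frac b{b^2-1}\le g+\frac{2\ln b}b\le g_1 .$$
The bound thus holds at all iterations. By (1), every decision has error probability at least $(1-g)/8\ge Q(\sqrt\rho)/4$.

**Theorem 4.** *Consider the constant protograph with $k_0=m_0=1$ and $\gamma=b\ge2$, with the ordinary lifting, on the AWGN channel. If $Q(\sqrt\rho)\ge(2\ln\gamma)/\gamma$, then BP has $P(t,d)\ge Q(\sqrt\rho)/4$ for all $1\le d\le t$ in the large-lifting limit. In particular, anytime reliability requires $\rho\ge(2-o(1))\ln\gamma$ as $\gamma\to\infty$.*

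For example, take $\gamma=250$ and $\rho=4.5$ dB. The ordinary ensemble has a bit error probability above $10^{-2}$ at every delay. The cut ensemble has exponent $125\rho$, and it remains anytime reliable at every SNR above the Shannon limit.

### B. The Rayleigh-fading case

Let one sensor transmit binary antipodal symbols to a receiver with $N$ antennas. Assume that the fading coefficients are Rayleigh, independent across symbols and antennas, and known to the receiver. Let $\bar\rho$ be the mean SNR per antenna.

The combined SNR $\rho$ is a sum of $N$ independent exponential variables. The resulting channel is BMS, with $\zeta=\mathbb E\,e^{-\rho/2}=(1+\bar\rho/2)^{-N}$. By Theorem 1, a cut ensemble satisfying (14) is anytime reliable exactly when the binary-input ergodic capacity exceeds $R$. Its exponent is then
$$\beta=\gamma N\ln\Big(1+\frac{\bar\rho}2\Big).$$
This gives the receive-diversity gain exactly. The case of several interfering sensors, which is simulated in [1], is not covered by our analysis.
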